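# The Hierarchy of Block Models for Networks Without Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nested Block Model (NBM) of Noroozi and Pensky groups $K$ communities into $L$ meta-communities. It interpolates between the Degree Corrected Block Model (DCBM, $L=1$) and the Popularity Adjusted Block Model (PABM, $L=K$). We ask which level of this hierarchy fits best when the network has no communities and is generated by a smooth kernel of $d$-dimensional latent positions. For every positive kernel that is non-degenerate at one point, we show that the best NBM approximation has mean squared error of exact order $(KL)^{-2/d}$. For dense networks with $d\ge2$, the best least squares fits of the DCBM and the PABM have errors of exact orders $n^{-2/(d+1)}$ and $n^{-4/(d+4)}$. The NBM attains the faster rate $n^{-4/(d+3)}$, and does so only when $K\asymp n^{(d+1)/(d+3)}$ and $L\asymp n^{(d-1)/(d+3)}$. A penalty finds this level, and so does a polynomial time algorithm under an injectivity condition. The PABM and the NBM are the first two members of a sequence of models with exact rates $n^{-4/(d+2+2/r)}$, $r=1,2,\ldots$

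**AMS Subject Classification:** Primary: 62G05, 62H30. Secondary: 05C80, 41A25.

## 1 Introduction

Let $A$ be the adjacency matrix of a simple graph on the nodes $[n]=\{1,\ldots,n\}$, whose edges appear independently with probabilities $P_{ij}$. A block model describes $P$ through an assignment $z:[n]\to[K]$ of nodes to communities. The Stochastic Block Model (SBM) takes $P$ constant on each pair of communities. The DCBM of Karrer and Newman (2011) adds one weight per node, and the PABM of Sengupta and Chen (2018) adds $K$ weights per node. Noroozi and Pensky (2022) connected these models by a second assignment $\pi:[K]\to[L]$, of communities to meta-communities. Their NBM consists of the matrices

$$
Q_{ij}=H_{i,\pi(z(j))}\,B_{z(i),z(j)}\,H_{j,\pi(z(i))},\qquad H\in\mathbb R_+^{n\times L},\quad B=B^T\in\mathbb R_+^{K\times K}. \tag{1}
$$

The choices $L=1$ and $L=K$ give the DCBM and the PABM. Noroozi and Pensky motivate the levels in between by networks that really contain meta-communities. Their oracle inequality allows for misspecification, but they do not study the size of the approximation error.

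Block models are also fitted to networks that have no communities, where they serve as histograms (Olhede and Wolfe, 2014). The usual description of such a network is

$$
P_{ij}=\rho\,W(\xi_i,\xi_j), \tag{2}
$$

where $\xi_1,\ldots,\xi_n\in[0,1]^d$ are unobserved i.i.d. positions, $W$ is a smooth kernel, and $\rho=\rho_n\in(0,1]$. Rates for the SBM fit with $d=1$ were obtained by Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017). Combined with the change of dimension of Janson and Olhede (2021), they give the bound $n^{-2/(d+1)}$ when $\rho=1$ and $d\ge2$. An additive counterpart of the PABM appears in panel data analysis, where Freeman and Weidner (2023) and Beyhum and Mugnier (2024) use the fact that its bias is quadratic in the diameters of the groups. The doubly robust nearest neighbors of Dwivedi et al. (2022) rely on the same cancellation. These are upper bounds, and they concern the two ends of the hierarchy.

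Our question is whether the intermediate levels are of any use under (2), where nothing resembling a meta-community has been built in. We show that they beat both ends by a power of $n$. For $\rho=1$ and $d\ge2$, the mean squared errors are as follows.

| Model | Best approximation | Least squares fit at the best level |
|---|---|---|
| DCBM | $K^{-2/d}$ | $n^{-2/(d+1)}$ |
| PABM | $K^{-4/d}$ | $n^{-4/(d+4)}$ |
| NBM | $(KL)^{-2/d}$ | $n^{-4/(d+3)}$ |

Every entry is a two-sided bound. The lower bounds hold for each individual non-degenerate kernel, and they allow arbitrary partitions of the nodes. To our knowledge, these lower bounds, the rates for the NBM, and their extension to deeper nesting are new.

Two of our tools come from other fields. The approximating matrix is obtained by applying the sparse grid combination formula (Smolyak, 1963; Griebel, Schneider and Zenger, 1992) to $\ln W$. The lower bound uses the oscillatory integral estimate of Hörmander (1973), which we transfer to small sets of randomly placed nodes.

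## 2 The hierarchy and its continuation

The proofs are no longer if we allow any fixed number $r\ge1$ of nested partitions. A *level* is a vector of integers $\mathbf K=(K_1,\ldots,K_r)$ with $n=K_0\ge K_1\ge\cdots\ge K_r\ge1$. A *chain* at this level is a sequence of maps $z_s:[n]\to[K_s]$ such that $z_0(i)=i$ and $z_s(i)$ is a function of $z_{s-1}(i)$. Empty groups are allowed. Let $\Im(\mathbf K)$ be the set of matrices

$$
Q_{ij}=\prod_{s=0}^{r}B^{(s)}_{z_s(i),\,z_{r-s}(j)},\qquad B^{(s)}\in\mathbb R_+^{K_s\times K_{r-s}},\quad B^{(r-s)}=(B^{(s)})^T, \tag{3}
$$

where the chain is arbitrary. These matrices are symmetric. For $r=1$, formula (3) is the PABM. For $r=2$ and $\mathbf K=(K,L)$, it is the NBM (1), with $B^{(0)}=H$ and $B^{(1)}=B$.

Fix $1\le s\le r$. Let $i$ range over a group of $z_s$, and let $j$ range over a group of $z_{r+1-s}$. The factors of (3) with index at least $s$ then depend only on $j$, and the other factors depend only on $i$. Hence

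$$
Q\text{ has rank at most one on every block }z_s^{-1}(k)\times z_{r+1-s}^{-1}(l). \tag{4}
$$

Two numbers summarize a level:

$$
D=D(\mathbf K)=\sum_{s=0}^rK_sK_{r-s},\qquad M=M(\mathbf K)=\min_{1\le s\le r}K_sK_{r+1-s}.
$$

The first bounds the number of continuous parameters. The second counts the blocks in the coarsest of the tilings (4). For the NBM, $D=2nL+K^2$ and $M=KL$.

**Remark 1. Relation to butterfly matrices.** Property (4) is the rank one case of the complementary low-rank property of numerical analysis (Li et al., 2015), so (3) is a symmetric nonnegative butterfly factorization. Candès, Demanet and Ying (2009) establish that property for oscillatory kernels by bounding a mixed difference of the phase, as we do in Lemma 1. In our setting the geometry is unobserved, the entries are noisy, and the partitions are optimized.

## 3 Approximation of a smooth network

We assume (2), where the law $\mu$ of $\xi_i$ has a density on $[0,1]^d$ bounded away from zero and infinity. Put $F=\ln W$. We impose the following assumptions.

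**A1.** The kernel $W$ is symmetric and infinitely differentiable on $[0,1]^{2d}$, and $a<W<1$ for a constant $a>0$.

**A2.** The $d\times d$ matrix $(\partial^2F/\partial x_k\partial y_l)$ is non-singular at some point $(x,y)$.

Assumption A2 holds, for example, for kernels proportional to $\exp(-|x-y|^2)$, $1+x^Ty$ or $(1+e^{-x^Ty})^{-1}$. In each case the matrix at the origin is a nonzero multiple of the identity. Some such condition is needed, since $W(x,y)=w(x)w(y)$ is exactly a DCBM with one community.

We write

$$
\langle X,Y\rangle=\sum_{i<j}X_{ij}Y_{ij},\qquad \|X\|^2=\langle X,X\rangle,\qquad \mathrm{Err}(Q)=(n\rho)^{-2}\|Q-P\|^2 .
$$

Unless stated otherwise, positive constants $c,C$, and those implied by $\asymp$, depend only on $W,\mu,a,d,r$. "With high probability" means with probability at least $1-1/n$ for all large $n$.

**Theorem 1.** *Let A1 and A2 hold. With high probability, simultaneously for all levels with $K_1\le n/\ln^3n$,*

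$$
\inf_{Q\in\Im(\mathbf K)}\mathrm{Err}(Q)\asymp M(\mathbf K)^{-2/d}.
$$

*In particular, the approximation error of the NBM is of order $(KL)^{-2/d}$.*

The SBM already attains $K^{-2/d}$, because $W$ is Lipschitz. Thus degree correction alone gains at most a constant factor, while $L$ meta-communities gain a factor of $L^{2/d}$.

Theorem 1 shows why both ends of the hierarchy are wasteful. Start from a PABM with $L$ communities, and split each of them into $\sqrt{n/L}$ pieces. This changes $D$ by a bounded factor and multiplies $M$ by $\sqrt{n/L}$. Similarly, a DCBM with $K\gg\sqrt n$ can be given $K^2/n$ meta-communities without changing the order of $D$.

## 4 Optimization procedure and the best level

We now estimate $P$ from $A$, treating $a$ and $\rho$ as known. Let $\Im_a(\mathbf K)$ consist of those $Q\in\Im(\mathbf K)$ with $a\rho\le Q_{ij}\le\rho$ for all $i\ne j$, and let

$$
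\hat P_{\mathbf K}\in\operatorname*{argmin}_{Q\in\Im_a(\mathbf K)}\|A-Q\|^2 . \tag{5}
$$

Call a level *admissible* if $K_1\le n/\ln^3n$ and $D(\mathbf K)\le n^2\rho$. This excludes very small communities, and models whose number of parameters exceeds the order of the number of edges. Denote

$$
\mathcal R(\mathbf K)=M(\mathbf K)^{-2/d}+\frac{D(\mathbf K)}{n^2\rho},\qquad \delta_n=\frac{\ln n}{n\rho}.
$$

The term $\delta_n$ accounts for the search over partitions.

**Theorem 2.** *Let A1 and A2 hold. With high probability, simultaneously for all admissible levels and all solutions of (5),*

$$
\mathrm{Err}(\hat P_{\mathbf K})+\delta_n\asymp\mathcal R(\mathbf K)+\delta_n .
$$

Since the bounds are simultaneous, they apply to any rule for choosing an admissible level, including rules that know $P$. We use the rule

$$
\hat{\mathbf K}\in\operatorname*{argmin}_{\mathbf K\text{ admissible}}\left\{\|A-\hat P_{\mathbf K}\|^2+\Psi\rho\,D(\mathbf K)\right\}, \tag{6}
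$$

where $\Psi$ is a constant that is large enough in terms of $a$ and $r$. For $r=2$, this is the penalized least squares procedure of Noroozi and Pensky, with bounded entries and without the logarithmic factor and the clustering term in the penalty. Set

$$
\varepsilon_r=\left(n^{2r}\rho^{r+1}\right)^{-2/(rd+2r+2)},\qquad q=(\rho\,\varepsilon_r)^{1/r}.
$$

**Theorem 3.** *Let A1 and A2 hold, and let $\varepsilon_r/\delta_n\to\infty$. With high probability,*

$$
\mathrm{Err}(\hat P_{\hat{\mathbf K}})\asymp\min_{\mathbf K\text{ admissible}}\mathrm{Err}(\hat P_{\mathbf K})\asymp\varepsilon_r .
$$

*Moreover, for any fixed $t$, every admissible level with $\mathrm{Err}(\hat P_{\mathbf K})\le t\varepsilon_r$ satisfies*

$$
K_s\asymp nq^s,\qquad s=1,\ldots,r. \tag{7}
$$

*In particular, $\hat{\mathbf K}$ satisfies (7). The constants may also depend on $\Psi$ and $t$.*

The case $r=2$ answers our question.

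**Corollary 1.** *Let A1 and A2 hold, let $r=2$, and put $\gamma=(n\rho)^d/n$. Suppose that $\gamma/\ln^{d+3}n\to\infty$. With high probability, procedure (6) selects*

$$
\hat L\asymp\gamma^{1/(d+3)},\qquad \hat K\asymp(n\hat L)^{1/2},
$$

*and has error of order $(n^4\rho^3)^{-1/(d+3)}$. The smallest error of (5) over admissible DCBM levels is of order $(n^2\rho)^{-1/(d+1)}$. Over admissible PABM levels it is of order $(n\rho)^{-4/(d+4)}$. Both exceed the error of the NBM by factors that tend to infinity.*

The relation between $\hat K$ and $\hat L$ can be written as $n/\hat K\asymp\hat K/\hat L$. At the best level, *the number of nodes per community has the same order as the number of communities per meta-community*, whatever the kernel, dimension and sparsity within the range of the corollary.

**Remark 2. When meta-communities start to help.** Corollary 1 applies once the average degree, which is of order $n\rho$, exceeds $n^{1/d}$ by a power of $\ln n$. If instead $3\le n\rho\le n^{1/d}$, then Theorem 2 shows that the DCBM with $K=\lfloor\sqrt n\rfloor$ already has error $O(\delta_n)$. Our bounds do not distinguish between models below that scale.

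**Remark 3. What the selected level measures.** For $\rho=1$ and $d\ge2$, Corollary 1 gives

$$
\frac{\ln(\hat K\hat L)}{\ln(\hat K/\hat L)}\longrightarrow d\quad\text{in probability.}
$$

Thus the outcome $1\ll\hat L\ll\hat K$ is not by itself evidence of meta-communities. In a smooth network it reflects the latent dimension. Issartel (2019) estimates dimension directly, through covering numbers.

**Remark 4. Deeper nesting.** For $\rho=1$ and $d\ge2$, Theorem 3 applies to every $r$ and gives

$$
\varepsilon_r=n^{-4/(d+2+2/r)} .
$$

Each additional layer strictly improves the exponent. Its limit $4/(d+2)$ is the classical exponent for estimating a twice differentiable function of $2d$ variables from $n^2$ observations at known locations (Stone, 1982).

## 5 Implementation of clustering

Problem (5) involves a search over all chains. For dense networks this search can be avoided, provided that different positions have different connection profiles.

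**A3.** For all $x,x'\in[0,1]^d$, one has $\|W(x,\cdot)-W(x',\cdot)\|_{L^2(\mu)}\ge c|x-x'|$.

The algorithm combines the dissimilarity of Zhang, Levina and Zhu (2017) with the farthest point ordering of Gonzalez (1985). It then fits the model by the Poisson likelihood, as Karrer and Newman did for the DCBM.

> **Algorithm 1. Nested clustering and fitting**
>
> **Input:** adjacency matrix $A$, depth $r$, constants $a$ and $\Psi$.
>
> **Output:** level $\tilde{\mathbf K}$ and estimator $\tilde P$.
>
> **Steps:**
>
> 1. Compute $\Delta(i,j)=n^{-1}\max_{k\ne i,j}|(A^2)_{ik}-(A^2)_{jk}|$.
> 2. List the nodes as $o_1,o_2,\ldots$, where $o_1=1$ and $o_{k+1}$ maximizes $\min_{l\le k}\Delta(\cdot,o_l)$ among the unlisted nodes.
> 3. For each admissible level, set $p_0(i)=i$. For $s=1,\ldots,r$, let $p_s(i)$ be the first node among $o_1,\ldots,o_{K_s}$ that is $\Delta$-closest to $p_{s-1}(i)$, and let $z_s(i)$ be its place in the list.
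> 4. For each such level, minimize $\ell(Q)=\sum_{i<j}(Q_{ij}-A_{ij}\ln Q_{ij})$, to additive accuracy one, over the matrices in $\Im_a(\mathbf K)$ with this chain.
> 5. Return the level and the matrix with the smallest value of $\ell(Q)+\Psi D(\mathbf K)$.

For a fixed chain, the vectors $(\ln Q_{ij})_{i<j}$ form the intersection of a box with a linear space of dimension at most $D$. Step 4 therefore minimizes a smooth convex function over a polytope. There are at most $n^r$ levels, so the running time is polynomial in $n$. The algorithm does not use $d$.

**Theorem 4.** *Let A1–A3 hold, let $\rho=1$ and $d\ge2$, and let $\Psi$ be a constant that is large enough in terms of $a$ and $r$. With high probability, $\tilde{\mathbf K}$ satisfies (7) and*

$$
\mathrm{Err}(\tilde P)\asymp n^{-4/(d+2+2/r)} .
$$

*The constants may also depend on $\Psi$.*

## 6 Discussion

The NBM was designed to fill the gap in complexity between the DCBM and the PABM. Our results show that, for smooth networks of sufficiently large degree, the best model of the hierarchy lies inside this gap. The reason is that accuracy is governed by $KL$, while the cost of estimation is governed by $nL+K^2$.

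The upper bounds on the errors use only two continuous derivatives of $W$, and do not use A2. With that much smoothness, the bound of Xu (2018) for singular value thresholding is $(n\rho)^{-4/(d+4)}$. This is the rate of the PABM, which the NBM improves. On the other hand, the lower bounds show that block models of fixed depth gain nothing from further smoothness, whereas spectral methods do. We therefore do not claim that block models are optimal among all estimators.

We have not treated kernels that vanish or that violate A2, and the polynomial time result is limited to dense networks. All results are asymptotic, and we have not studied numerically how large $n$ must be for the gains to appear.

## 7 Proofs

The proofs use Lemmas 1–3 of Section 7.5. Write $\Xi=A-P$ and $w=\rho n\ln n$. By the Chernoff and union bounds, the following holds with probability at least $1-n^{-2}$ for large $n$:

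$$
\text{every dyadic cube of volume }v\ge n^{-1}\ln^3n\text{ contains}\asymp nv\text{ of the points }\xi_i. \tag{8}
$$

We work on this event and on the events of Lemmas 2 and 3.

### 7.1 Proof of Theorem 1

*Upper bound.* For $s\ge1$, let $m_s$ be the largest integer with $2^{dm_s}\le K_s$. Let $z_s(i)$ label the dyadic cube of side $2^{-m_s}$ that contains $\xi_i$, and let $x_s(i)$ be its center. We call this the *dyadic chain*. Since $|x_s(i)-\xi_i|\le\sqrt d\,K_s^{-1/d}$, Lemma 1 gives a matrix $Q^0\in\Im_a(\mathbf K)$ with

$$
\mathrm{Err}(Q^0)\le CM^{-2/d}. \tag{9}
$$

*Lower bound.* Let $U,V$ be the balls of Lemma 2. By (8), each of the sets $N_U=\{i:\xi_i\in U\}$ and $N_V=\{j:\xi_j\in V\}$ has at least $2\nu n$ elements, for a constant $\nu>0$.

Take any $Q\in\Im(\mathbf K)$, and choose $s$ with $K_sK_{r+1-s}=M$. Partition $N_U$ according to $z_s$, and keep the parts $I$ with $|I|\ge\nu n/K_s$. They cover at least $\nu n$ nodes. Partition $N_V$ according to $z_{r+1-s}$, and keep the parts $J$ with $|J|\ge\nu n/K_{r+1-s}$. They also cover at least $\nu n$ nodes.

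All retained parts have at least $\nu\ln^3n$ elements, and $Q/\rho$ has rank at most one on each $I\times J$ by (4). Since $N_U$ and $N_V$ are disjoint, Lemma 2 yields

$$
\|Q-P\|^2\ge c\rho^2\sum_{I,J}|I||J|\left(\frac{\nu^2}{M}\right)^{2/d}\ge c'(n\rho)^2M^{-2/d}.\qquad\square
$$

### 7.2 Proof of Theorem 2

By Lemma 3, there is $C_1=C_1(a,r)$ such that, for all levels and all $Q\in\Im_a(\mathbf K)$,

$$
2|\langle\Xi,Q-P\rangle|\le\tfrac12\|Q-P\|^2+C_1(\rho D+w). \tag{10}
$$

Let $Q^0$ be the matrix in (9). Put $X=\|\hat P_{\mathbf K}-P\|$ and $X_0=\|Q^0-P\|$.

*Upper bound.* Expand $\|A-\hat P_{\mathbf K}\|^2\le\|A-Q^0\|^2$ and apply (10) twice. This gives $X^2\le3X_0^2+4C_1(\rho D+w)$. Now use (9) and divide by $(n\rho)^2$.

*Lower bound.* Theorem 1 gives $X^2\ge c(n\rho)^2M^{-2/d}$, and hence $X_0\le CX$. It remains to show that

$$
\rho D\le C(X^2+w). \tag{11}
$$

We do so by constructing a competitor that fits the noise. Choose $s\in\{0,\ldots,r\}$ with $K_sK_{r-s}\ge D/(r+1)$. If $\min(K_s,K_{r-s})<2^d$, then $D\le Cn$ and (11) is immediate.

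Otherwise, cut $[0,1]^d$ into a left and a right half along the first coordinate. Every group of $z_s$ or $z_{r-s}$ in the dyadic chain lies in one half. Consider the blocks $b=z_s^{-1}(k)\times z_{r-s}^{-1}(l)$ whose first group is on the left and whose second group is on the right. By (8), there are $\asymp D$ such blocks, each containing $\asymp n^2/D$ pairs. Set

$$
Y_b=\sum_{(i,j)\in b}\Xi_{ij}Q^0_{ij},\qquad \sigma^2=\rho^3n^2/D .
$$

Admissibility gives $\sigma^2\ge\rho^2$. Conditionally on the positions, the $Y_b$ are independent and centered. By A1 and Lemma 1,

$$
\mathbb EY_b^2\asymp\sigma^2,\qquad \mathbb EY_b^4\le3(\mathbb EY_b^2)^2+\rho^2\,\mathbb EY_b^2\le C\sigma^4 .
$$

The Paley–Zygmund inequality gives $\mathbb P(|Y_b|\ge c\sigma)\ge c$. By the Chernoff bound, $\sum_b|Y_b|\ge c_1D\sigma$ except with probability $e^{-cD}\le e^{-cn}$. A union bound extends this to all of the at most $n^r$ levels.

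Let $\tau_1=\min(\tau_0,c_1/2)$, where $\tau_0$ is the constant of Lemma 1, and let $\tau=\tau_1\sqrt{D/(n^2\rho)}\le\tau_0$. Define $Q^1$ by multiplying $Q^0$ on each block $b$, and on its transpose, by $1+\tau\operatorname{sign}(Y_b)$. This amounts to rescaling entry $(k,l)$ of $B^{(s)}$ and entry $(l,k)$ of $B^{(r-s)}$. Hence $Q^1\in\Im_a(\mathbf K)$, and

$$
\langle\Xi,Q^1-Q^0\rangle\ge c_1\tau_1\rho D,\qquad \|Q^1-Q^0\|^2\le\tau_1^2\rho D .
$$

From $\|A-\hat P_{\mathbf K}\|^2\le\|A-Q^1\|^2$ we obtain

$$
\begin{aligned}
2\langle\Xi,\hat P_{\mathbf K}-P\rangle&\ge2\langle\Xi,Q^1-P\rangle-\|Q^1-P\|^2\\
&\ge c_1\tau_1\rho D+2\langle\Xi,Q^0-P\rangle-2X_0^2 .
\end{aligned}
$$

Apply Lemma 3 to $\hat P_{\mathbf K}$ and to $Q^0$, and use $X_0\le CX$. The result is $\rho D\le C(X\sqrt{\rho D+w}+X^2+w)$, which implies (11). $\square$

### 7.3 Proofs of Theorem 3 and Corollary 1

Write $\varepsilon=\varepsilon_r$. The definitions of $\varepsilon$ and $q$ give

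$$
n^2q^r=n^2\rho\varepsilon,\qquad n^2q^{r+1}=\varepsilon^{-d/2},\qquad q\le n^{-4/(rd+2r+2)} .
$$

By assumption, $nq^r=n\rho\varepsilon\to\infty$. Since $\varepsilon\le(n\rho)^{-(2r+2)/(rd+2r+2)}$, it follows that $n\rho\to\infty$ and $\varepsilon\to0$. Therefore the level $K_s^*=\lceil nq^s\rceil$ is admissible for large $n$, and $\mathcal R(\mathbf K^*)\asymp\varepsilon$.

Conversely, suppose that $\mathcal R(\mathbf K)\le t\varepsilon$. Then $M\ge t^{-d/2}n^2q^{r+1}$ and $D\le tn^2q^r$, so

$$
\frac{K_s}{K_{s-1}}=\frac{K_sK_{r+1-s}}{K_{s-1}K_{r+1-s}}\ge\frac MD\ge t^{-1-d/2}q,\qquad \prod_{s=1}^r\frac{K_s}{K_{s-1}}=\frac{K_r}{n}\le\frac D{n^2}\le tq^r .
$$

These inequalities force $t\ge1$ and $K_s/K_{s-1}\asymp q$ for each $s$. We have shown that

$$
\mathcal R(\mathbf K)\ge\varepsilon\text{ for every level, and }\mathcal R(\mathbf K)\le t\varepsilon\text{ implies (7).} \tag{12}
$$

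Since $\delta_n=o(\varepsilon)$, Theorem 2 now gives $\mathrm{Err}(\hat P_{\mathbf K})\asymp\mathcal R(\mathbf K)$ at all admissible levels. This proves everything in Theorem 3 except the upper bound for $\hat{\mathbf K}$.

For that bound, compare the minimum in (6) with the matrix $Q^0$ at level $\mathbf K^*$. If $\Psi\ge C_1$, then (10) gives

$$
\tfrac12\|\hat P_{\hat{\mathbf K}}-P\|^2\le\tfrac32\|Q^0-P\|^2+(\Psi+C_1)\rho D(\mathbf K^*)+2C_1w\le C(n\rho)^2\varepsilon .
$$

This proves Theorem 3.

For Corollary 1, note that $n\rho\,\varepsilon_2=\gamma^{1/(d+3)}$. Hence Theorem 3 applies and gives the statements about the NBM. At the two ends of the hierarchy,

$$
\mathcal R(K,1)\asymp K^{-2/d}+\frac{K^2+n}{n^2\rho},\qquad \mathcal R(K,K)\asymp K^{-4/d}+\frac K{n\rho}.
$$

Up to constants, these are minimized at the admissible values $K\asymp(n^2\rho)^{d/(2d+2)}$ and $K\asymp(n\rho)^{d/(d+4)}$, which yield the stated rates. The ratios of these rates to $\varepsilon_2$ are

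$$
\gamma^{2/((d+1)(d+3))}\qquad\text{and}\qquad (n^{d+3}/\gamma)^{1/((d+3)(d+4))}.
$$

Both tend to infinity, since $\gamma\to\infty$ and $\gamma\le n^{d-1}$. $\square$

### 7.4 Proof of Theorem 4

*The dissimilarity.* Let $G(x,y)=\int W(x,u)W(u,y)\,d\mu(u)$. For $i\ne k$, given $\xi_i$ and $\xi_k$, the entry $(A^2)_{ik}$ is binomial with parameters $n-2$ and $G(\xi_i,\xi_k)$. By Hoeffding's inequality, with probability at least $1-n^{-2}$,

$$
\max_{i\ne k}\left|n^{-1}(A^2)_{ik}-G(\xi_i,\xi_k)\right|\le C\sqrt{\ln n/n}.
$$

For $x\ne x'$, put $\phi(y)=(G(x,y)-G(x',y))/|x-x'|$. The first and second derivatives of $\phi$ are bounded uniformly in $x$ and $x'$. By A3,

$$
\phi(x)-\phi(x')=\frac{\|W(x,\cdot)-W(x',\cdot)\|^2_{L^2(\mu)}}{|x-x'|}\ge c|x-x'| .
$$

Thus some partial derivative of $\phi$ is bounded away from zero at a point, and hence along a segment of fixed length in the corresponding direction. It follows that $|\phi|$ is bounded away from zero at some point, and therefore on a dyadic cube of fixed size. By (8), this cube contains at least three sample points. Since $G$ is also Lipschitz, we conclude that, for all $i,j$,

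$$
c|\xi_i-\xi_j|-C\sqrt{\ln n/n}\le\Delta(i,j)\le C|\xi_i-\xi_j|+C\sqrt{\ln n/n}. \tag{13}
$$

*The chain.* Let $k\le n/\ln^3n$. Then $\sqrt{\ln n/n}\le k^{-1/d}$, because $d\ge2$. The numbers $\Delta_k=\max_i\min_{l\le k}\Delta(i,o_l)$ do not increase with $k$, so $o_1,\ldots,o_{k+1}$ have pairwise dissimilarities at least $\Delta_k$. By the pigeonhole principle, two of their positions are within $Ck^{-1/d}$ of each other. The upper bound in (13) gives $\Delta_k\le Ck^{-1/d}$.

The lower bound in (13) then gives $|\xi_{p_s(i)}-\xi_{p_{s-1}(i)}|\le CK_s^{-1/d}$. Summing over $s$, we see that Lemma 1 applies to the chain of Step 3, with $x_s(i)=\xi_{p_s(i)}$. In particular, the feasible set of Step 4 at level $\mathbf K^*$ contains a matrix $Q^0$ with $\|Q^0-P\|^2\le Cn^2\varepsilon_r$.

*The fit.* For $Q\in\Im_a(\mathbf K)$ and $T_{ij}=\ln(Q_{ij}/P_{ij})$,

$$
\ell(Q)-\ell(P)=\sum_{i<j}P_{ij}\left(e^{T_{ij}}-1-T_{ij}\right)-\langle\Xi,T\rangle .
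$$

The sum is of order $\|Q-P\|^2$, since all entries lie in $[a,1]$. By Lemma 3, with constants depending only on $a$ and $r$,

$$
c\|Q-P\|^2-C_2(D+w)\le\ell(Q)-\ell(P)\le C\|Q-P\|^2+C_2(D+w).
$$

If $\Psi\ge C_2+1$, comparison with $Q^0$ in Steps 4 and 5 gives

$$
\|\tilde P-P\|^2+D(\tilde{\mathbf K})\le Cn^2\varepsilon_r .
$$

Together with Theorem 1, this implies $\mathcal R(\tilde{\mathbf K})\le C\varepsilon_r$, so (7) follows from (12). Finally, (7) and Theorem 1 give $\mathrm{Err}(\tilde P)\ge cM(\tilde{\mathbf K})^{-2/d}\ge c'\varepsilon_r$. $\square$

### 7.5 Supplementary statements and their proofs

**Lemma 1.** *Let A1 hold, and fix a constant $\kappa$ and a chain at level $\mathbf K$. Let $x_0(i)=\xi_i$. For $s\ge1$, let $x_s(i)\in[0,1]^d$ depend on $i$ only through $z_s(i)$ and satisfy $|x_s(i)-\xi_i|\le\kappa K_s^{-1/d}$. Then there is a matrix $Q^0$ of the form (3), with this chain, such that for all $i,j$,*

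$$
|Q^0_{ij}-P_{ij}|\le C\rho M^{-1/d},\qquad a\rho\le(1\pm\tau_0)Q^0_{ij}\le\rho .
$$

*Here $\tau_0>0$ is a constant, and $C$ may also depend on $\kappa$.*

**Proof.** Write $F_{s,t}=F(x_s(i),x_t(j))$ and define

$$
\theta_{ij}=\sum_{s=0}^rF_{s,r-s}-\sum_{s=1}^rF_{s,r+1-s}.
$$

Both $F_{s,r-s}$ and $F_{s,r+1-s}$ are functions of $(z_s(i),z_{r-s}(j))$. Hence $\theta_{ij}=\sum_s\beta^{(s)}_{z_s(i),z_{r-s}(j)}$ for some matrices $\beta^{(s)}$. Since $\theta$ is symmetric, we may replace $\beta^{(s)}$ by $(\beta^{(s)}+(\beta^{(r-s)})^T)/2$. Thus the matrix with entries $\rho e^{\theta_{ij}}$ has the form (3).

By telescoping,

$$
F_{0,0}-\theta_{ij}=\sum_{s=1}^r\left(F_{s-1,0}-F_{s,0}-F_{s-1,r+1-s}+F_{s,r+1-s}\right).
$$

The $s$-th term is a mixed second difference of $F$, so its absolute value is at most

$$
C\,|x_{s-1}(i)-x_s(i)|\,|\xi_j-x_{r+1-s}(j)|\le2C\kappa^2(K_sK_{r+1-s})^{-1/d}.
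$$

Therefore $|F(\xi_i,\xi_j)-\theta_{ij}|\le CM^{-1/d}$. The range of $W$ is a compact subset of $(a,1)$. So, if $M$ exceeds a large constant, $Q^0_{ij}=\rho e^{\theta_{ij}}$ has both required properties. For smaller $M$, the constant matrix $\rho W(0,0)$ has them. $\square$

The next lemma is the main step. It says that no choice of nodes, however irregular, makes a block much closer to rank one than two cubes with the same numbers of nodes would.

**Lemma 2.** *Let A1 and A2 hold. There are disjoint open balls $U,V\subset(0,1)^d$ and constants $c,C_0$ such that, for large $n$, the following holds with probability at least $1-n^{-2}$. For all $I\subset\{i:\xi_i\in U\}$ and $J\subset\{j:\xi_j\in V\}$ with $|I|,|J|\ge C_0\ln^2n$, and all real $u_i,v_j$,*

$$
\frac1{|I||J|}\sum_{i\in I,\,j\in J}\left(W(\xi_i,\xi_j)-u_iv_j\right)^2\ge c\left(\frac{|I||J|}{n^2}\right)^{2/d}. \tag{14}
$$

**Proof.** Step 1 is a standard passage from oscillatory integrals to sublevel estimates (see Carbery, Christ and Wright, 1999). Step 3 adapts a sampling device used for the cut norm (see Alon et al., 2003).

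*Step 1: a bound for measurable sets.* We use the following theorem of Hörmander (1973); see also Stein (1993, Chapter IX, §1.1). Let $\psi\in C_c^\infty(\mathbb R^{2d})$, and let $F$ be real and smooth near its support, with non-singular mixed Hessian on the support. Then, for $\lambda\ge1$, the integral operator with kernel $e^{\mathrm i\lambda F(x,y)}\psi(x,y)$ has norm at most $C\lambda^{-d/2}$ on $L^2(\mathbb R^d)$.

Non-singularity is an open condition. By A2, we can therefore choose disjoint balls $U,V$ and such a function $\psi$, supported in $(0,1)^{2d}$ and equal to one on $U\times V$. Since $\mu$ has a bounded density, there is $C_*\ge1$ such that

$$
\left|\int_S\int_Te^{\mathrm i\lambda(F(x,y)-f(x)-g(y))}\,d\mu(y)\,d\mu(x)\right|\le C_*\lambda^{-d/2}\sqrt{\mu(S)\mu(T)}
$$

for all measurable $S\subset U$, $T\subset V$ and real measurable $f,g$. For points $x_0,y_0\in[0,1]^d$, define

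$$
h(x,y)=\tfrac12-\tfrac12\cos\big(\lambda\left[F(x,y)-F(x,y_0)-F(x_0,y)+F(x_0,y_0)\right]\big)\in[0,1].
$$

Taking real parts in the preceding bound, we get

$$
\frac1{\mu(S)\mu(T)}\int_S\int_Th\,d\mu\,d\mu\ge\frac14\qquad\text{whenever }\mu(S)\mu(T)\ge4C_*^2\lambda^{-d}. \tag{15}
$$

*Step 2: a good rank one fit makes $h$ small.* Let $n_1=|I|$ and $n_2=|J|$, and set

$$
\eta=1/320,\qquad \lambda^d=64e^4C_*^2\,n^2/(n_1n_2).
$$

Suppose that the left side of (14) is at most $(a\eta/(8\lambda))^2$. It suffices to show that this happens for some $I,J,u,v$ with probability at most $n^{-2}$.

Let $f_i=\ln|u_i|$ and $g_j=\ln|v_j|$, with the value zero when the argument vanishes. Then

$$
\zeta_{ij}:=\min\{1,\ \lambda|F(\xi_i,\xi_j)-f_i-g_j|\}\le\frac{2\lambda}a\,|W(\xi_i,\xi_j)-u_iv_j| .
$$

Indeed, if $u_iv_j\le a/2$, the right side is at least one. Otherwise, we use that the logarithm is $(2/a)$-Lipschitz on $[a/2,\infty)$. By the Cauchy–Schwarz inequality, the average of $\zeta$ over $I\times J$ is at most $\eta/4$.

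With $x_0=\xi_{i_0}$ and $y_0=\xi_{j_0}$, the numbers $h_{ij}=h(\xi_i,\xi_j)$ satisfy

$$
h_{ij}\le\zeta_{ij}+\zeta_{ij_0}+\zeta_{i_0j}+\zeta_{i_0j_0}.
$$

Averaging over $(i_0,j_0)\in I\times J$, we find a pair for which the average of $h_{ij}$ over $I\times J$ is at most $\eta$. Fix this pair.

*Step 3: replacing $I$ and $J$ by sets with short descriptions.* Let $m=\lceil\eta^{-2}\ln n\rceil$. Sampling from $J$ with replacement and using Hoeffding's inequality, we find $j_1,\ldots,j_m\in J$ such that

$$
\left|\frac1m\sum_{k=1}^mh_{ij_k}-\frac1{|J|}\sum_{j\in J}h_{ij}\right|\le\eta\qquad\text{for every }i\in[n].
$$

Put

$$
S=\Big\{x\in U:\ \frac1m\sum_kh(x,\xi_{j_k})\le3\eta\Big\},\qquad I'=\{i\in[n]:\xi_i\in S\}.
$$

At least half of the rows in $I$ have average at most $2\eta$ over $J$, so $|I'|\ge n_1/2$. Every row in $I'$ has average at most $4\eta$ over $J$.

In the same way, choose $i_1,\ldots,i_m\in I'$ that reproduce all $n$ column averages over $I'$ to within $\eta$. Put

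$$
T=\Big\{y\in V:\ \frac1m\sum_kh(\xi_{i_k},y)\le9\eta\Big\},\qquad J'=\{j\in[n]:\xi_j\in T\}.
$$

At least half of the columns in $J$ have average at most $8\eta$ over $I'$, so $|J'|\ge n_2/2$. The average of $h$ over $I'\times J'$ is at most $10\eta$.

Remove the listed nodes $i_0,\ldots,i_m,j_0,\ldots,j_m$ from $I'$ and $J'$, and call the results $I''$ and $J''$. If $C_0$ is large, at least half of each set remains. Since $h\ge0$,

$$
|I''|\ge\frac{n_1}4,\qquad |J''|\ge\frac{n_2}4,\qquad \frac1{|I''||J''|}\sum_{I''\times J''}h_{ij}\le40\eta=\frac18 . \tag{16}
$$

*Step 4: the union bound.* Fix $n_1$, $n_2$ and a list of $2m+2$ indices, and condition on the positions of the listed nodes. This determines $h$, $S$ and $T$, while the other positions remain i.i.d. with law $\mu$. We bound the probability of (16).

If $\mu(S)\le n_1/(4e^2n)$, the binomial tail bound gives $\mathbb P(|I''|\ge n_1/4)\le e^{-n_1/4}$. The case $\mu(T)\le n_2/(4e^2n)$ is the same.

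Otherwise, $\mu(S)\mu(T)\ge4C_*^2\lambda^{-d}$. Condition also on the disjoint index sets $I''$ and $J''$. Their positions are independent, with laws $\mu(\cdot\mid S)$ and $\mu(\cdot\mid T)$. By (15), the average in (16) has expectation at least $1/4$. Changing one position changes it by at most $1/|I''|$ or $1/|J''|$, respectively. When the size conditions in (16) hold, the bounded differences inequality shows that the average is at most $1/8$ with probability at most

$$
\exp\left\{-\frac{2(1/8)^2}{1/|I''|+1/|J''|}\right\}\le\exp\{-\min(n_1,n_2)/256\}.
$$

There are at most $n^{2m+4}$ choices of $n_1$, $n_2$ and the list. The total probability is at most $n^{2m+4}\exp\{-C_0\ln^2n/256\}$, which is below $n^{-2}$ if $C_0$ is large. $\square$

**Lemma 3.** *Let A1 hold. For large $n$, with probability at least $1-n^{-2}$, for all levels and all $Q\in\Im_a(\mathbf K)$,*

$$
|\langle\Xi,Q-P\rangle|+\rho\,|\langle\Xi,\ln Q-\ln P\rangle|\le C\left(\sqrt{\rho D+w}\,\|Q-P\|+w\right).
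$$

*Here logarithms are taken entrywise, and $C$ depends only on $a$ and $r$.*

**Proof.** Condition on the positions, and fix a level, a chain and a radius $R$. Consider the matrices $Q\in\Im_a(\mathbf K)$ with this chain and with $\|Q-P\|\le R$. The vectors $T=(\ln Q_{ij}-\ln P_{ij})_{i<j}$ lie in a fixed linear space $E$ of dimension at most $D+1$. They satisfy $\|T\|\le R/(a\rho)$ and $|T_{ij}|\le\ln(1/a)$.

Each of the two terms to be bounded has the form $|\sum_{i<j}\Xi_{ij}\varphi_{ij}(T_{ij})|$, where $\varphi_{ij}$ is $\rho$-Lipschitz and vanishes at zero. Indeed, take $\varphi_{ij}(t)=\min(P_{ij}e^t,\rho)-P_{ij}$ or $\varphi_{ij}(t)=\rho t$. Let $Z$ be the supremum of either term, and let $\epsilon_{ij}$ be independent random signs. Symmetrization, followed by the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) conditionally on $\Xi$, gives

$$
\mathbb EZ\le4\rho\,\mathbb E\sup_T\Big|\sum_{i<j}\epsilon_{ij}\Xi_{ij}T_{ij}\Big|\le\frac{4R}a\,\mathbb E\|\Pi_E(\epsilon\circ\Xi)\|\le\frac{4R}a\sqrt{\rho(D+1)} .
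$$

Here $\Pi_E$ is the orthogonal projection onto $E$, and $\circ$ is the entrywise product.

We now use Talagrand's inequality in the following form, which follows from Klein and Rio (2005, Theorem 1.1). Let $Z$ be the supremum of a separable family of sums of centered functions of independent variables. If the summands are bounded by $b$ and the variances of the sums by $\sigma^2$, then

$$
\mathbb P\{Z>2\,\mathbb EZ+C(\sigma\sqrt x+bx)\}\le e^{-x},\qquad x>0.
$$

In our case, $b=\rho\ln(1/a)$ and $\sigma^2=\rho R^2/a^2$. With $x=(r+2)n\ln n$, we obtain $Z\le C(R\sqrt{\rho D+w}+w)$ except with probability $n^{-(r+2)n}$.

Take a union bound over at most $n^r$ levels, at most $n^{rn}$ chains per level, and the radii $R=2^k\sqrt\rho$ with $0\le k\le\lceil\log_2n\rceil$. Every $Q$ is covered by a radius $R\le2\|Q-P\|+\sqrt\rho$. Since $D\le(r+1)n^2$, we have $\sqrt\rho\sqrt{\rho D+w}\le Cw$, and the lemma follows. $\square$
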